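# The Convergence of Trust Region Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

TuRBO, which runs Thompson sampling inside a trust region, is a standard method for high-dimensional Bayesian optimization. It lacks the safeguards that trust region theory relies on, and Wu et al. (2023) left its convergence open. We settle this question for noiseless Gaussian process sample paths, with exact Thompson sampling and TuRBO's published acceptance and radius rules. A single run reaches an approximate *second-order* stationary point after a number of evaluations polynomial in the dimension $d$, and the smallest squared gradient norm among its first $n$ iterates is $\widetilde O(\mathrm{poly}(d)/n)$. For the RBF kernel, it reaches the value $-(2-o(1))\sqrt d$ with a polynomial budget. On a polynomially large box, Thompson sampling without the trust region needs an exponential budget to do the same.

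## 1 Introduction

Bayesian optimization (BO) minimizes an expensive function by letting a probabilistic model choose the evaluations. Its global guarantees deteriorate exponentially with the dimension [1], so high-dimensional problems are often handled by local methods. The best known of these is TuRBO [2], which also underlies methods for constrained, multi-objective and molecular design problems [3, 4, 5].

The theory of local BO has developed around a different algorithm. Wu, Kim, Garnett and Gardner [6] proved the first convergence rates for GIBO [7], which spends a batch of evaluations estimating the gradient and then takes a gradient step. They also observed that one local run finds remarkably low values on Gaussian process (GP) sample paths, and they asked for a convergence theory of trust region BO. Their analysis does not transfer, because TuRBO never sets out to estimate a derivative. It evaluates the minimizer of a random posterior sample and resizes its search region by counting successes and failures.

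We put the two questions of [6] to TuRBO:

- **Q1.** How low does a single run get on a high-dimensional sample path, and is the trust region responsible?
- **Q2.** Does the run approach a local solution, and is the cost polynomial in the dimension?

Our contributions are the following.

1. TuRBO finds an $\epsilon$-second-order stationary point with probability $1-\delta$ in $\mathrm{poly}(d,1/\epsilon,1/\delta)$ evaluations (Theorem 3). This is our main result. It holds although the region shrinks after only $d$ failures, far fewer than the number of entries of a Hessian.
2. The smallest squared gradient norm decays at the $1/n$ rate known for GIBO, up to logarithms and a larger power of $d$ (Theorem 2). A polynomial first-order guarantee holds on every closed convex domain (Theorem 4).
3. On RBF sample paths, TuRBO reaches $-(2-o(1))\sqrt d$ with a polynomial budget. Removing the trust region makes the cost exponential (Theorem 1 and Proposition 1).

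To our knowledge, these are the first convergence rates for TuRBO. The polynomials have high degree, and we have not tried to optimize them.

## 2 Background and Related Work

**Gaussian processes.** Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with feature map $\phi(x)=k(x,\cdot)$. Write $\mathcal D_t$ for the noiseless data collected before step $t$, and $P_t$ for the projection onto the orthogonal complement of their features. The posterior has a mean $\mu_t$, the feature map $P_t\phi$, and the standard deviation $s_t(x)=\|P_t\phi(x)\|$.

If $h_1,\dots,h_m$ are orthonormal functions in the range of $P_t$, a posterior draw can be written as

$$g=\mu_t+\sum_{i=1}^m\xi_ih_i+g^\perp. \tag{1}$$

Here $\xi\sim\mathcal N(0,\mathbf I)$, and $g^\perp$ is an independent centered GP with feature map $Q\phi$, where $Q=P_t-\sum_ih_i\otimes h_i$. We use the Dudley, Sudakov, Sudakov–Fernique, Borell–TIS and Gaussian Poincaré inequalities in their standard forms [8, 9].

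**Thompson sampling.** Thompson sampling evaluates the minimizer of a posterior draw $\tilde f_t$. Given $\mathcal D_t$, the functions $f$ and $\tilde f_t$ are independent and identically distributed. In particular, each $\tilde f_t$ has the prior as its marginal law. This symmetry is the basis of the regret analysis of Russo and Van Roy [10].

**Existing bounds for local BO.** In the noiseless setting, Wu et al. [6] bound the smallest squared gradient norm of GIBO by $O(d/n)$, with a constant proportional to the smoothness and the initial optimality gap. They also treat noise. Later work covers confidence bound updates [11], constraints [12], and fixed objectives with noisy evaluations [13]. These algorithms choose evaluations specifically to learn the gradient.

Guarantees for relatives of TuRBO use additional ingredients. Wan et al. [14] assume that the surrogate is accurate in small regions. TREGO [15] imposes sufficient decrease and has an asymptotic guarantee.

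**Derivative-free trust region methods.** Classical first- and second-order guarantees use steps that repair the geometry of the sample set, together with a test comparing the radius to the model gradient [16]. Probabilistic versions assume that the model is accurate with a fixed probability [17, 18]. Scheinberg and Toint [19] showed that ignoring geometry can cause convergence to a nonstationary point, and also that failed steps can improve geometry. Lemma 1 below is a Bayesian form of the latter idea. Its log-determinant potential comes from bandit theory [1].

## 3 How Good Are the Solutions of TuRBO?

We start with the benchmark of [6]: the RBF kernel $k(x,y)=\exp(-\|x-y\|^2/2)$. Let $x_n$ be the best point held by TuRBO at step $n$. The algorithm is specified in §4.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $\epsilon>0$, let $d$ be large enough, and put $n=\lceil d^C\rceil$. On $\mathbb R^d$, or on $[-D,D]^d$ with $D\ge n$, Algorithm 1 satisfies*

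$$f(x_n)\le-(2-\epsilon)\sqrt d$$

*with probability at least $1-2/d$.*

A fixed grid needs $e^{(2-O(\epsilon))d}$ points to match this value in expectation. For $d=50$ and $d=100$, the level $-2\sqrt d$ equals $-14.1$ and $-20$. The median local solutions in [6] are about $-12.9$ and $-18.3$.

The level itself is the known threshold above which Hessians are indefinite [20, 21], and Sellke [22] used the analogous threshold to analyze Langevin dynamics on spin glasses. The new content of Theorem 1 is that TuRBO gets there. The trust region is essential for this.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $d$ be large, $D\ge d^C$ and $n\le e^{d/20}$. Run Thompson sampling over all of $[-D,D]^d$, starting with an evaluation at $0$. With probability at least $1-\delta-e^{-d/20}$, its first $n$ values are all at least $-1-\sqrt{2\log(n/\delta)}$.*

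Both statements are proved in Appendix D.

## 4 A Trust Region Bayesian Optimization Algorithm

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with $0\in\mathcal X$.

> **Algorithm 1 (TuRBO).** Set $x_1=0$ and $r_1=1/2$, and evaluate $f(x_1)$. For $t=1,2,\dots$:
>
> 1. Let $\mathcal R_t=\mathcal X\cap(x_t+[-r_t,r_t]^d)$.
> 2. Draw $\tilde f_t$ from the posterior, choose $z_t\in\arg\min_{\mathcal R_t}\tilde f_t$, and evaluate $f(z_t)$.
> 3. If $f(z_t)<f(x_t)$, the step is a *success* and $x_{t+1}=z_t$. Otherwise it is a *failure* and $x_{t+1}=x_t$.
> 4. After $3$ consecutive successes, set $r_{t+1}=\min\{2r_t,1\}$. After $d$ consecutive failures, set $r_{t+1}=r_t/2$. In either case reset the counters. Otherwise set $r_{t+1}=r_t$.

This is TuRBO with one region, batch size one, and the success rule and counter values described in [2]. Rescaling the coordinates turns its rectangle into a cube of maximal radius one. Ties are broken by any measurable rule.

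We study the algorithm under the following idealizations. The prior is known and evaluations are noiseless. The sample is minimized over the whole region, where implementations use a finite candidate set. Finally, we follow one run indefinitely, so there is no minimum radius that triggers a restart.

## 5 Convergence Results

**Notation.** The letters $C,c$ denote positive absolute constants, and $C_\alpha$ depends only on the exponent $\alpha$ below. Matrix norms are operator norms. We abbreviate $s_t=s_t(z_t)$.

**Assumption 1.** We have $k(x,x)\le1$, and $\phi$ is twice continuously differentiable. There are $A\ge1$ and $\alpha\in(0,1]$ such that, for all $x,y$ and all unit vectors $u,v$,

$$\|D\phi(x)[u]\|\le A,\qquad \|D^2\phi(x)[u,v]\|\le A,\qquad \|(D^2\phi(x)-D^2\phi(y))[u,v]\|\le A\|x-y\|^\alpha .$$

The RBF kernel satisfies this with $\alpha=1$, and the Matérn-$5/2$ kernel with $\alpha=1/2$. In both cases $A$ is independent of $d$, since each condition involves at most three directions. Assumption 1 is in force throughout.

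**Definition 1 (Criticality).** For a twice differentiable function $g$, let

$$\chi_1(g,x)=\max\{-\nabla g(x)^\top u:\ \|u\|\le1,\ x+u\in\mathcal X\}.$$

When $\mathcal X=\mathbb R^d$, this equals $\|\nabla g(x)\|$, and we also define

$$\chi_2(g,x)=\max\{\|\nabla g(x)\|,\ -\lambda_{\min}(\nabla^2g(x))\}.$$

We treat the orders $p=1$ and $p=2$ together. Whenever $p=2$, the domain is $\mathbb R^d$. Fix a horizon $n\ge\max\{d,A,C\}$, and let

$$L=C_\alpha A\sqrt{d\log n},\qquad \beta=C\sqrt{d\log n}$$

be the smoothness constant of Lemma 4 and the confidence width of Lemma 6. We take both to be at least one.

**Challenges.** A run could stall in three ways.

1. The model could be wrong so often that the radius collapses far from a solution.
2. Negligible improvements could keep resetting the failure counter while the radius is too large.
3. The posterior could remain undecided about whether $x_t$ is a saddle, with the samples that see a saddle always proposing points elsewhere.

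Lemmas 1, 2 and 3 address these in turn.

### 5.1 The Trust Region Corrects Itself

Let $R\le1/4$ be a power of two. An *excursion* is a maximal interval of steps in $\{1,\dots,n\}$ on which $r_t\le R$. Put

$$N=\lceil48\,d^p\log(1/R)\rceil,\qquad \omega=\begin{cases}A,&p=1,\\ A(N\sqrt d\,R)^\alpha,&p=2.\end{cases}$$

**Lemma 1.** *There is an absolute constant $K$ such that every excursion of length $\ell$ contains at most $(\ell+N)/12$ steps with $s_t\ge Kd^2\omega r_t^2$.*

This statement is deterministic and holds however small the radius becomes. Its proof shows why $d$ failures are enough. Halving the radius calls for $O(d)$ new bits of information about the gradient. It calls for none about the Hessian, whose required accuracy does not depend on the radius.

Given $\kappa\in(0,1)$, call $R$ *admissible* if

$$12K\beta d^2\omega R^{2-p}\le\kappa\qquad\text{and}\qquad\begin{cases}2LR\le\kappa,&p=1,\\ 2LR^{\alpha/2}\le\kappa,&p=2.\end{cases} \tag{2}$$

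**Definition 2 (Idle step).** Let

$$\Gamma_t(g)=g(x_t)-\min_{\mathcal R_t}g,\qquad \gamma_t=\tfrac14\kappa\min\{r_t,R\}^p .$$

Step $t$ is *idle* if $\Gamma_t(\tilde f_t)<\gamma_t$. We write $n_{\rm idle}$ for the number of idle steps up to time $n$.

At an idle step, the sample sees almost nothing to gain anywhere in the region. Such steps must be frequent.

**Lemma 2.** *If $R$ is admissible, then*

$$\Pr\Big(n_{\rm idle}<\frac n{8N}\Big)\le\frac{CNL\beta\sqrt{\log n}}{\kappa R^p\,n}.$$

It remains to pass from the samples to $f$. By Markov's inequality, every event $\mathcal W$ satisfies

$$\Pr(\mathcal W)\le\frac{CNL\beta\sqrt{\log n}}{\kappa R^p\,n}+\frac{8N}n\,\mathbb E[\mathbf 1_{\mathcal W}\,n_{\rm idle}]. \tag{3}$$

### 5.2 Convergence to Stationary Points

A Gaussian vector that is sometimes very small is rarely large. Applying this to the posterior gradient in (3) gives an explicit rate.

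**Theorem 2.** *Let $\mathcal X=\mathbb R^d$ and $\epsilon,\delta\in(0,1)$. If $n\ge3$ and*

$$\frac n{\log^5n}\ge\frac{C_\alpha A^2d^{13/2}}{\delta^3\epsilon^2},$$

*then $\min_{t\le n}\|\nabla f(x_t)\|\le\epsilon$ with probability at least $1-\delta$.*

For fixed $\delta$, the smallest squared gradient norm is therefore $\widetilde O(d^{13/2}/n)$. For comparison, the GIBO bound of [6] becomes $\widetilde O(d^2/n)$ once the smoothness and range of a sample path are inserted.

### 5.3 Convergence to Local Minima

The preceding argument fails for one-sided conditions. A Gaussian Hessian can be positive definite with probability one half and have a very negative eigenvalue otherwise. The next lemma shows that Thompson sampling cannot sustain such a doubt for long, even while $x_t$ moves.

**Lemma 3.** *Let $R$ be admissible and $1\le t_0\le n$. Let $\mathcal W$ be the event that $\chi_p(f,x_t)>4\kappa$ for all $t_0\le t\le n$. For every $\eta\in(0,1)$,*

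$$\mathbb E[\mathbf 1_{\mathcal W}\,n_{\rm idle}]\le t_0+\eta n+\frac{CA^2L^2d^4\log^2n}{\eta^3\kappa^4R^{2p}}.$$

The proof builds a smoothed indicator of $\mathcal W$. If both $\mathcal W$ and an idle step are plausible under the posterior, the next evaluation must measure a direction of $\mathcal H$ to which this indicator is sensitive. Successive evaluations measure orthogonal directions, so Bessel's inequality limits how often this can happen.

**Theorem 3.** *Let $\mathcal X=\mathbb R^d$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, there is a step $t\le(2Ad/(\epsilon\delta))^{C_\alpha}$ at which*

$$\|\nabla f(x_t)\|\le\epsilon\qquad\text{and}\qquad\nabla^2f(x_t)\succeq-\epsilon\mathbf I .$$

In the limit, a bounded run reaches the value of a true local minimizer.

**Corollary 1.** *Let $\mathcal X=\mathbb R^d$, and suppose that $\nabla f(x)$ has a nonsingular covariance for every $x$. Almost surely, if $(x_t)$ is bounded, then it has a limit point $x^*$ with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succ0$, and $f(x_t)\downarrow f(x^*)$.*

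Stationarity on the boundary of a domain is also a one-sided condition, and Lemma 3 covers it as well.

**Theorem 4.** *Let $\mathcal X$ be any closed convex set containing $0$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, there is a step $t\le(2Ad/(\epsilon\delta))^{C_\alpha}$ at which $\chi_1(f,x_t)\le\epsilon$.*

## 6 Discussion and Open Questions

Under a correct prior, the posterior supplies the safeguards that TuRBO omits. An unexpected failure is necessarily informative, which replaces geometry steps. A Gaussian improvement rarely falls just above zero, which replaces sufficient decrease. Thompson sampling resolves its own doubts, which replaces a criticality test.

Several questions remain. Our exponents are far from the budgets used in practice, and we do not know whether TuRBO can match the dimension dependence of GIBO. Our proofs do not cover finite random candidate sets, refitted hyperparameters, or second-order conditions on the boundary. Noisy evaluations also need a separate treatment, since an observed success then no longer implies an improvement.

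## References

[1] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

[2] D. Eriksson, M. Pearce, J. Gardner, R. Turner, M. Poloczek. Scalable global optimization via local Bayesian optimization. NeurIPS, 2019.

[3] D. Eriksson, M. Poloczek. Scalable constrained Bayesian optimization. AISTATS, 2021.

[4] S. Daulton, D. Eriksson, M. Balandat, E. Bakshy. Multi-objective Bayesian optimization over high-dimensional search spaces. UAI, 2022.

[5] N. Maus et al. Local latent space Bayesian optimization over structured inputs. NeurIPS, 2022.

[6] K. Wu, K. Kim, R. Garnett, J. Gardner. The behavior and convergence of local Bayesian optimization. NeurIPS, 2023.

[7] S. Müller, A. von Rohr, S. Trimpe. Local policy search with Bayesian optimization. NeurIPS, 2021.

[8] R. Adler, J. Taylor. *Random Fields and Geometry*. Springer, 2007.

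[9] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[10] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. Math. Oper. Res., 2014.

[11] Z. Fan, W. Wang, S. H. Ng, Q. Hu. Minimizing UCB: a better local search strategy in local Bayesian optimization. NeurIPS, 2024.

[12] J. Jing, Z. Fan, S. H. Ng, Q. Hu. Local constrained Bayesian optimization. arXiv:2603.07965, 2026.

[13] A. von Rohr, C. Vernade, C. Fiedler. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.

[14] X. Wan et al. Think global and act local: Bayesian optimisation over high-dimensional categorical and mixed search spaces. ICML, 2021.

[15] Y. Diouane, V. Picheny, R. Le Riche, A. Scotto Di Perrotolo. TREGO: a trust-region framework for efficient global optimization. J. Global Optim., 2023.

[16] A. Conn, K. Scheinberg, L. Vicente. Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points. SIAM J. Optim., 2009.

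[17] A. Bandeira, K. Scheinberg, L. Vicente. Convergence of trust-region methods based on probabilistic models. SIAM J. Optim., 2014.

[18] S. Gratton, C. Royer, L. Vicente, Z. Zhang. Complexity and global rates of trust-region methods based on probabilistic models. IMA J. Numer. Anal., 2018.

[19] K. Scheinberg, Ph. Toint. Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization. SIAM J. Optim., 2010.

[20] A. Bray, D. Dean. Statistics of critical points of Gaussian fields on large-dimensional spaces. Phys. Rev. Lett., 2007.

[21] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. Comm. Pure Appl. Math., 2013.

[22] M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. Comm. Pure Appl. Math., 2024.

[23] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

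[24] G. Ben Arous, A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. Probab. Theory Related Fields, 1997.

[25] E. Subag. Following the ground states of full-RSB spherical spin glasses. Comm. Pure Appl. Math., 2021.

## A Technical Lemmas

The first $n$ trust regions lie in $\mathcal K=[-n,n]^d$. Call $g$ *regular* if, for all $x,y\in\mathcal K$,

$$\|\nabla g(x)\|\le L,\qquad\|\nabla^2g(x)\|\le L,\qquad\|\nabla^2g(x)-\nabla^2g(y)\|\le L\|x-y\|^{\alpha/2}.$$

**Lemma 4.** *The path $f$ is regular with probability at least $1-n^{-2}$, and $\mathbb E\sup_{\mathcal K}|f|\le L$.*

*Proof.* The mean-square second derivatives of $f$ are Hölder continuous, so $f$ has a $C^2$ version. Consider the processes

$$f(x),\qquad u^\top\nabla f(x),\qquad u^\top\nabla^2f(x)u,\qquad u^\top(\nabla^2f(x)-\nabla^2f(y))u,$$

indexed by $x,y\in\mathcal K$ and unit vectors $u$. After division by $A$, each has metric entropy at most $C_\alpha d\log(n/a)$ at scale $a\le1$. Dudley's bound and Borell–TIS give the claims for the first three.

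Restrict the fourth process to $\|x-y\|\le2^{-j}$, where $j\ge0$. Its standard deviation is at most $A2^{-j\alpha}$. Outside probability $n^{-2}2^{-j-2}$, the same inequalities bound it by

$$C_\alpha A2^{-j\alpha}\sqrt{d(\log n+j)}\le L2^{-(j+1)\alpha/2}.$$

Take a union bound over $j$. Distances above one are covered by the Hessian bound, after enlarging the constant in $L$. ∎

**Lemma 5.** *Let $R$ be admissible, $t\le n$, $b\ge1$ and $g$ regular. If $\Gamma_t(g)<b\gamma_t$, then $\chi_p(g,x_t)<b\kappa$.*

*Proof.* Put $h=\min\{r_t,R\}$. By (2), $Lh\le\kappa/2$ for both values of $p$.

If $\chi_1(g,x_t)\ge b\kappa$, take the maximizing $u$ in Definition 1. Then $x_t+hu\in\mathcal R_t$, and moving there lowers $g$ by at least $b\kappa h-Lh^2/2\ge b\gamma_t$.

If $p=2$ and $\lambda_{\min}(\nabla^2g(x_t))\le-b\kappa$, take a corresponding unit eigenvector $u$ with $u^\top\nabla g(x_t)\le0$. The step $hu$ lowers $g$ by at least $\frac12h^2(b\kappa-Lh^{\alpha/2})\ge b\gamma_t$. ∎

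The next confidence bound has an additive error that scales with $r_t^2$, while $\beta$ does not depend on $r_t$.

**Lemma 6.** *Given $\mathcal D_t$, with probability at least $1-n^{-2}$, a posterior draw $g$ satisfies*

$$|g(z)-\mu_t(z)|\le\beta s_t(z)+r_t^2/n\qquad\text{for all }z\in\mathcal R_t.$$

*Proof.* Use (1) with an orthonormal basis of the span of the vectors $P_t\partial_i\phi(x_t)$. Then $m\le d$, and

$$\sum_ih_i(z)^2+\|Q\phi(z)\|^2=s_t(z)^2.$$

Since $QD\phi(x_t)=0$, any $z,z'$ in the cube $x_t+[-r_t,r_t]^d$ satisfy

$$\|Q\phi(z)-Q\phi(z')\|\le A\sqrt d\,r_t\|z-z'\|.$$

Divide this cube into $n^{5d}$ congruent subcubes, and let $\bar z$ be the center of the subcube containing $z$. The increment $g^\perp(z)-g^\perp(\bar z)$ has standard deviation at most $\upsilon=Adr_t^2n^{-5}$. By Sudakov–Fernique comparison with a linear process, its expected supremum over a subcube is at most $\upsilon\sqrt d$.

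Let $b=C\sqrt{d\log n}$. By Borell–TIS and a union bound, with probability at least $1-n^{-2}$ we have, for all $z$,

$$\|\xi\|\le b,\qquad|g^\perp(\bar z)|\le b\|Q\phi(\bar z)\|\le b(s_t(z)+\upsilon),\qquad|g^\perp(z)-g^\perp(\bar z)|\le b\upsilon .$$

Hence $|g(z)-\mu_t(z)|\le2bs_t(z)+2b\upsilon$. Take $\beta=2b$, and note that $2b\upsilon\le r_t^2/n$ because $n\ge\max\{d,A,C\}$. ∎

**Lemma 7.**

*(i) If $Y\sim\mathcal N(m,s^2)$ and $\max\{m,s\}\ge\zeta>0$, then*

$$\Pr(Y>0)\le\frac1n+\frac{e^3\sqrt{2\log n}}\zeta\,\mathbb EY_+ .$$

*(ii) If $Y$ is a Gaussian vector with any mean and $G^2=\mathbb E\|Y\|^2>0$, then $\Pr(\|Y\|\le a)\le Ca/G$ for all $a>0$.*

*Proof.* (i) If $m\ge\zeta$, then $\mathbb EY_+\ge\zeta$ and the claim is trivial. Otherwise $s\ge\zeta$. Put $b=\sqrt{2\log n}\ge1$. If $-m/s>b$, then $\Pr(Y>0)\le1/n$.

If $-m/s\le b$, we use that the standard normal hazard rate at $u$ is at most $u_++1$. This gives

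$$\Pr(Y>s/b)\ge e^{-(b+2)/b}\Pr(Y>0)\ge e^{-3}\Pr(Y>0).$$

Finally, $\mathbb EY_+\ge(\zeta/b)\Pr(Y>s/b)$.

(ii) The Carbery–Wright inequality [23] gives $\Pr(|q|\le a^2)\le Ca/(\mathbb E|q|)^{1/2}$ for every nonzero polynomial $q$ of degree at most two in Gaussian variables. Take $q=\|Y\|^2$. ∎

## B Bounds on the Posterior Variance in a Small Trust Region

*Proof of Lemma 1.* Posterior variances depend only on the evaluated locations. We may therefore fix the run and compute with an auxiliary process $F\sim\mathcal{GP}(0,k)$ observed at those locations. An excursion starts just after a halving, with radius $R$ and both counters at zero. Write $\rho_t=\sqrt d\,r_t$, and note that $A/\omega\le1/R$.

**Step 1: revealing approximate Hessians changes few variances.** Suppose $p=2$. Cut the excursion into $J=\lceil\ell/N\rceil$ blocks of at most $N$ steps, and let $c_j$ be the first center in block $j$. Define

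$$\widehat H=(\nabla^2F(c_j)+\omega\,\Xi_j)_{j\le J},$$

where the matrices $\Xi_j$ have independent standard normal entries and are independent of $F$. Let $\hat s_t$ be the standard deviation of $F(z_t)$ given the earlier evaluations and $\widehat H$.

Consider the determinant of the covariance of $\widehat H$ given the evaluations so far. It is always at least $\omega^{2Jd^2}$. By Hadamard's inequality, it is at most $(A^2+\omega^2)^{Jd^2}$. An evaluation with $s_t>0$ multiplies it by $\hat s_t^2/s_t^2\le1$, and one with $s_t=0$ leaves it unchanged. The number of steps with $\hat s_t<s_t/2$ is thus at most

$$Jd^2\log_4(1+R^{-2})\le2Jd^2\log(1/R)\le(\ell+N)/24. \tag{4}$$

Every point $x$ on a segment $[x_t,z_t]$ of block $j$ is within $N\sqrt d\,R$ of $c_j$. Predicting $\nabla^2F(x)$ by the $j$th component of $\widehat H$ shows that

$$\operatorname{sd}\big(u^\top\nabla^2F(x)v\mid\widehat H\big)\le2\omega\|u\|\|v\|. \tag{5}$$

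For $p=1$, let $\widehat H$ be empty and $\hat s_t=s_t$. Then (5) follows directly from Assumption 1. All variances below are conditional on $\widehat H$.

**Step 2: a potential for the gradient.** Let $\Sigma_t$ be the covariance of $\nabla F(x_t)$ given the evaluations before step $t$. Put $a=3d\omega$ and

$$V_t=\mathbf I+\frac{\Sigma_t}{a^2\rho_t^2}.$$

The potential $\log\det V_t$ is nonnegative. At the start of the excursion it is at most $d\log(1+R^{-4})\le5d\log(1/R)$. We follow it through the three parts of a step.

*Evaluating.* Let $\Sigma'\preceq\Sigma_t$ and $V'\preceq V_t$ be the matrices after observing $F(z_t)$. Put $u=z_t-x_t$, so that $\|u\|\le\rho_t$. By Taylor's formula and (5), the remainder $F(z_t)-F(x_t)-u^\top\nabla F(x_t)$ has standard deviation at most $\omega\rho_t^2$. Since $F(x_t)$ is known,

$$\sqrt{u^\top\Sigma_tu}\ge\hat s_t-\omega\rho_t^2,\qquad\sqrt{u^\top\Sigma'u}\le\omega\rho_t^2 .$$

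Let $K_0=\sqrt2\,e^{30}$. If $\hat s_t\ge(K_0+1)a\rho_t^2$, then $u^\top V_tu\ge K_0^2\rho_t^2$ and $u^\top V'u\le2\rho_t^2$. All eigenvalues of $V_t^{-1/2}V'V_t^{-1/2}$ are at most one, and the smallest is then at most $2/K_0^2$. Such an evaluation lowers the potential by at least $60$. No evaluation raises it.

*Moving the center.* By (5), the covariance of $\nabla F(z_t)-\nabla F(x_t)$ is at most $4\omega^2\rho_t^2\mathbf I$. Whether or not the center moves,

$$\Sigma_{t+1}\preceq(1+1/d)\Sigma'+4(1+d)\omega^2\rho_t^2\mathbf I .$$

Since $4(1+d)\omega^2/a^2\le1/d$, we get $\mathbf I+\Sigma_{t+1}/(a\rho_t)^2\preceq(1+1/d)V'$. The potential rises by at most $1$.

*Resizing.* Doubling cannot raise the potential. Halving raises it by at most $d\log4$, and occurs at most $\ell/d$ times.

It follows that the number of steps with $\hat s_t\ge(K_0+1)a\rho_t^2$ is at most

$$\frac{5d\log(1/R)+\ell(1+\log4)}{60}\le\frac{\ell+N}{24}. \tag{6}$$

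Set $K=6(K_0+1)$. A step with $s_t\ge Kd^2\omega r_t^2=2(K_0+1)a\rho_t^2$ is counted in (4) or in (6). ∎

## C Convergence Proofs

### C.1 Proof of Lemma 2

We may assume $n\ge32/(\kappa R^p)$, since otherwise the bound exceeds one. Then $r_t^2/n\le\gamma_t/8$ for all $t$.

Put $m_t=f(x_t)-\mu_t(z_t)$ and $\zeta=\kappa R^p/(16\beta)$. Call a success *productive* if $\max\{m_t,s_t\}\ge\zeta$, and let $n_{\rm prod}$ count productive successes.

Given $\mathcal D_t$ and $z_t$, the difference $f(x_t)-f(z_t)$ has law $\mathcal N(m_t,s_t^2)$. The positive parts of these differences telescope to $f(x_1)-f(x_{n+1})\le2\sup_{\mathcal K}|f|$. Lemmas 4 and 7(i) therefore give

$$\mathbb E[n_{\rm prod}+1]\le\frac{CL\beta\sqrt{\log n}}{\kappa R^p}. \tag{7}$$

Outside probability $2/n$, the bound of Lemma 6 holds for both $f$ and $\tilde f_t$ at every $t\le n$. We work on this event. Since $\tilde f_t(x_t)=f(x_t)$, a step that is not idle satisfies $m_t+\beta s_t\ge7\gamma_t/8$. This has two consequences for such a step.

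- If it succeeds and $r_t\ge R$, then it is productive.
- If it fails, then $m_t\le\beta s_t+\gamma_t/8$, so $s_t\ge\gamma_t/(3\beta)$. When $r_t\le R$, condition (2) turns this into $s_t\ge Kd^2\omega r_t^2$.

**Steps inside excursions.** Consider an excursion with length $\ell$, containing $q$ failures and $i$ idle steps. The second consequence and Lemma 1 give

$$q\le i+(\ell+N)/12.$$

The successes form at most $q+1$ runs, so they cause at least $(\ell-q-2(q+1))/3$ doublings. There are at most $q$ halvings. The radius starts at $R$ and is at most $2R$ after the last step, so doublings exceed halvings by at most one. Hence $\ell\le6q+5$. Combining the two bounds gives

$$\ell\le12i+2N.$$

**Steps outside excursions.** Let $S$ count the successes with $r_t\ge R$. The first consequence gives $S\le n_{\rm prod}+n_{\rm idle}$. Every completed excursion ends with such a success, so there are at most $S+1$ excursions.

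The quantity $\max\{r_t,R\}$ doubles at most $S$ times. It is therefore halved at most $S+\log_2(1/R)$ times. The algorithm takes at most $d$ steps before the next success, the next halving or the horizon. So the number of steps with $r_t>R$ is at most

$$d(2S+\log_2(1/R)+1)\le2dS+N.$$

**Total.** Adding the two kinds of steps, and using $N\ge48d$,

$$n\le2dS+N+2N(S+1)+12n_{\rm idle}\le3N(n_{\rm prod}+1)+4Nn_{\rm idle}.$$

If $n_{\rm idle}<n/(8N)$, then $n_{\rm prod}+1>n/(6N)$. Markov's inequality and (7) finish the proof. ∎

### C.2 Proof of Theorem 2

Take $p=1$ and $\kappa=c\delta\epsilon/(d\log n)$. There is an admissible $R$ with

$$1/R\le C_\alpha Ad^{5/2}\sqrt{\log n}/\kappa.$$

The hypothesis ensures that $n\ge\max\{d,A,C,1/R\}$. In particular, $N\le49d\log n$.

Let $\mathcal W$ be the event that $\|\nabla f(x_t)\|>\epsilon$ for all $t\le n$. By Lemma 5, an idle step with a regular sample has $\|\nabla\tilde f_t(x_t)\|<\kappa$. Put $G_t^2=\mathbb E[\|\nabla f(x_t)\|^2\mid\mathcal D_t]$. Conditional independence, Markov's inequality and Lemma 7(ii) give

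$$\Pr\big(\|\nabla f(x_t)\|>\epsilon,\ \|\nabla\tilde f_t(x_t)\|<\kappa\mid\mathcal D_t\big)\le\frac{G_t}\epsilon\cdot\frac{C\kappa}{G_t}=\frac{C\kappa}\epsilon .$$

If $G_t=0$, the left side is zero. Each sample is irregular with probability at most $n^{-2}$, so $\mathbb E[\mathbf 1_{\mathcal W}n_{\rm idle}]\le1+Cn\kappa/\epsilon$. Substituting in (3),

$$\Pr(\mathcal W)\le\frac{C_\alpha A^2d^{9/2}\log^3n}{\kappa^2n}+\frac{C\kappa d\log n}\epsilon .$$

The second term is at most $\delta/2$ when $c$ is small. The first is at most $\delta/2$ by the hypothesis on $n$. ∎

### C.3 Proof of Lemma 3

**Step 1: a smoothed indicator whose gradient varies little.** The map $g\mapsto\chi_p(g,x)$ is a maximum of linear functionals. They are represented in $\mathcal H$ by vectors $-D\phi(x)[u]$ or $-D^2\phi(x)[u,u]$ with $\|u\|\le1$. Choose a maximizing representer $\psi(g,x)$ measurably. It is a subgradient, and $\|\psi(g,x)\|\le A$.

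Let $\lambda=(\log n)/\kappa$. For $t_0\le t\le n$, define

$$c_t(g)=e^{\lambda(3\kappa-\chi_p(g,x_t))},\qquad S_t(g)=\sum_{j=t_0}^tc_j(g),\qquad\Phi_t(g)=e^{-S_t(g)},$$

$$v_t(g)=\lambda\Phi_t(g)\sum_{j=t_0}^tc_j(g)\psi(g,x_j)\in\mathcal H .$$

Along any finite-dimensional subspace of $\mathcal H$, the function $\Phi_t$ is Lipschitz, and its gradient is almost everywhere the projection of $v_t$.

Let $\mathcal W_t$ be the set of functions $g$ with $\chi_p(g,x_j)>4\kappa$ for all $t_0\le j\le t$. Then

$$g\in\mathcal W_t\ \Longrightarrow\ \Phi_t(g)\ge e^{-1},\qquad\quad\chi_p(g,x_t)<2\kappa\ \Longrightarrow\ \Phi_t(g)\le e^{-n}. \tag{8}$$

With $S_{t_0-1}=0$ and $v_{t_0-1}=0$, every fixed $g$ satisfies

$$\|v_t-v_{t-1}\|\le\lambda A\big[c_te^{-S_t}+S_{t-1}(e^{-S_{t-1}}-e^{-S_t})\big]\le\lambda A\int_{S_{t-1}}^{S_t}(1+u)e^{-u}\,du .$$

These increments sum to at most $2\lambda A$.

Let $e_t=P_t\phi(z_t)/s_t$, with $e_t=0$ if $s_t=0$. The nonzero $e_t$ are orthonormal, since they are the Gram–Schmidt vectors of the evaluated features. Writing $v_t$ as a sum of its increments, the inequalities of Minkowski and Bessel give, on every run,

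$$\Big(\sum_{t=t_0}^n\langle e_t,v_t(f)\rangle^2\Big)^{1/2}\le\sum_{j=t_0}^n\|v_j(f)-v_{j-1}(f)\|\le2\lambda A. \tag{9}$$

**Step 2: the inequality for one step.** Fix $t\ge t_0$. In this step and the next, all probabilities and expectations are conditional on $\mathcal D_t$. Define

$$\eta_t=\Pr(\text{step $t$ is idle and $\tilde f_t$ is regular}),\qquad w_t=\Pr(f\in\mathcal W_t),$$

$$\iota_t=\Pr(f\text{ is not regular}),\qquad q_t=\mathbb E\langle e_t,v_t(f)\rangle^2 .$$

Put $B=CLd/(\kappa R^p)$ and $\theta=\eta^3/(4d^2B^2)$. We claim that

$$\eta_tw_t\le\eta+\iota_t+32q_t/\theta. \tag{10}$$

This is clear if $\eta_t\le\eta$, so assume $\eta_t>\eta$. We first show that

$$\sup_{z\in\mathcal R_t}s_t(z)\le B\gamma_t/\eta. \tag{11}$$

Note that $\gamma_t\ge\kappa R^pr_t^p/4$. For $p=1$, the bound $s_t(z)\le A\sqrt d\,r_t$ proves (11).

For $p=2$, a regular $g$ satisfies $\Gamma_t(g)\ge r_t\|\nabla g(x_t)\|-Lr_t^2/2$. If also $\Gamma_t(g)<\gamma_t$, then $\|\nabla g(x_t)\|\le Lr_t$. A posterior draw has both properties with probability greater than $\eta$. Lemma 7(ii) therefore gives $(\mathbb E\|\nabla f(x_t)\|^2)^{1/2}\le CLr_t/\eta$. By Taylor's formula,

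$$s_t(z)\le CL\sqrt d\,r_t^2/\eta+Adr_t^2/2,$$

which proves (11).

**Step 3: exchanging coordinates between two draws.** The operator $T=\mathbb E[e_t\otimes e_t]$ has trace at most one. Let $U$ be the span of its eigenvectors with eigenvalue at least $\theta$, and let $\Pi_U$ be the projection onto $U$. This space is finite-dimensional and lies in the range of $P_t$.

Let $U'$ be the span of the images, under $(\mathbf I-\Pi_U)P_t$, of the first and second partial derivatives of $\phi$ at $x_t$. Then $U'$ lies in the range of $P_t$, is orthogonal to $U$, and has dimension at most $2d^2$. Since $e_t$ and $f$ are independent, $q_t=\mathbb E\langle v_t(f),Tv_t(f)\rangle$. Thus

$$\mathbb E\|\Pi_{U'}e_t\|^2\le2d^2\theta,\qquad\mathbb E\|\Pi_Uv_t(f)\|^2\le q_t/\theta. \tag{12}$$

Use (1) to represent a posterior draw by three independent parts: its coordinates in $U$, its coordinates in $U'$, and the remainder. Take two independent draws and form two hybrids:

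$$g=(a,b,g^\perp),\qquad g'=(a',b',g'^\perp),\qquad g_1=(a,b',g^\perp),\qquad g_2=(a,b',g'^\perp).$$

All four have the posterior law. By the choice of $U'$, the remainders have zero gradient and Hessian at $x_t$. Hence

$$\chi_p(g_1,x_t)=\chi_p(g_2,x_t). \tag{13}$$

The function $\Gamma_t$ is convex and Lipschitz along the range of $P_t$. At $\tilde f_t$ it has the subgradient $-P_t\phi(z_t)=-s_te_t$. The draws $g$ and $g_1$ differ only in their $U'$ coordinates. The Gaussian Poincaré inequality in these coordinates, with (11) and (12), gives

$$\mathbb E(\Gamma_t(g_1)-\Gamma_t(g))^2\le2(B\gamma_t/\eta)^2\cdot2d^2\theta=\eta\gamma_t^2. \tag{14}$$

Similarly, $g'$ and $g_2$ differ only in their $U$ coordinates, so

$$\mathbb E(\Phi_t(g')-\Phi_t(g_2))^2\le2q_t/\theta. \tag{15}$$

With probability at least $\eta_tw_t$, we have both $\Gamma_t(g)<\gamma_t$ and $g'\in\mathcal W_t$. On this event, at least one of the following holds:

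- $g_1$ is not regular;
- $\Gamma_t(g_1)-\Gamma_t(g)\ge\gamma_t$;
- $\Phi_t(g')-\Phi_t(g_2)\ge1/4$.

Indeed, if the first two fail, Lemma 5 gives $\chi_p(g_1,x_t)<2\kappa$. The third then follows from (13) and (8).

By (14), (15) and Markov's inequality, the three alternatives have probabilities at most $\iota_t$, $\eta$ and $32q_t/\theta$. This proves (10).

**Step 4: summing.** The event $\mathcal W$ implies $f\in\mathcal W_t$ for every $t_0\le t\le n$. Given $\mathcal D_t$, the latter event is independent of $\tilde f_t$. Using $\mathbb E\iota_t\le n^{-2}$, (10) and (9), we obtain

$$\mathbb E[\mathbf 1_{\mathcal W}n_{\rm idle}]\le t_0-1+\sum_{t=t_0}^n\mathbb E[\eta_tw_t+\iota_t]\le t_0+\eta n+\frac{128\lambda^2A^2}\theta .$$

Substituting $\lambda$, $\theta$ and $B$ gives the lemma. ∎

### C.4 Proof of Theorems 3 and 4

Take $p=2$ for Theorem 3 and $p=1$ for Theorem 4. Put $\kappa=\epsilon/4$. Since $NR\le49d^2\sqrt R$, condition (2) has a solution with

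$$1/R\le(C_\alpha Ad\log n/\kappa)^{10/\alpha}.$$

Insert Lemma 3 into (3) with $\eta=\delta/(16N)$. The term $\eta n$ contributes $\delta/2$. Bounding the other terms by their polynomial dependence on the parameters gives

$$\Pr\big(\chi_p(f,x_t)>\epsilon\text{ for all }t_0\le t\le n\big)\le\frac\delta2+\frac{t_0}n\Big(\frac{2Ad\log n}{\epsilon\delta}\Big)^{C_\alpha}. \tag{16}$$

Take $t_0=1$, and let $n$ be the integer part of a sufficiently large power of $2Ad/(\epsilon\delta)$, with an exponent depending only on $\alpha$. The right side is then at most $\delta$. ∎

### C.5 Proof of Corollary 1

In (16), let $n\to\infty$ and then $\delta\to0$. Since $t_0$ and $\epsilon$ are arbitrary, $\liminf_t\chi_2(f,x_t)=0$ almost surely. A bounded run therefore has a limit point $x^*$ with zero gradient and positive semidefinite Hessian. The values $f(x_t)$ are nonincreasing, so they converge to $f(x^*)$.

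It remains to show that almost surely no critical point of $f$ has a singular Hessian. Fix $y\in\mathbb R^d$. Apply (1) to the prior, with an orthonormal basis $h_1,\dots,h_d$ of the span of the vectors $\partial_i\phi(y)$. The matrix $M(x)=(\nabla h_1(x),\dots,\nabla h_d(x))$ is invertible on a neighborhood of $y$. There,

$$\nabla f(x)=M(x)(\xi-\Psi(x)),\qquad\Psi(x)=-M(x)^{-1}\nabla f^\perp(x).$$

At a critical point, $\Psi(x)=\xi$ and $\nabla^2f(x)=-M(x)D\Psi(x)$. A singular Hessian would make $\xi$ a critical value of the $C^1$ map $\Psi$. This has probability zero by Sard's theorem, because $\xi$ has a density and is independent of $\Psi$. Countably many such neighborhoods cover $\mathbb R^d$. ∎

## D Proofs for RBF Sample Paths

*Proof of Theorem 1.* The RBF kernel satisfies Assumption 1 with $A=4$ and $\alpha=1$. By Theorem 3, with probability at least $1-1/d$, some $t\le n$ has $\nabla^2f(x_t)\succeq-\mathbf I$.

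Differentiating the kernel shows that $G(x)=\nabla^2f(x)+f(x)\mathbf I$ satisfies

$$\mathbb E\,G_{ij}G_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}.$$

So $G(x)$ belongs to the Gaussian orthogonal ensemble. The spectral measure of $G(x)/\sqrt d$ obeys a large deviation principle at speed $d^2$, whose good rate function vanishes only at the semicircle law on $[-2,2]$ [24]. For fixed $x$ and large $d$, it follows that

$$\Pr\big(\lambda_{\min}(G(x))\ge-(2-\epsilon/2)\sqrt d\big)\le e^{-c_\epsilon d^2}.$$

As in [25], we make this uniform in $x$. An $L^{-2}$-net of $\mathcal K$ has $e^{O(d\log d)}$ points. If $f$ is regular, $G$ changes by at most $2$ over distance $L^{-2}$. Hence, with probability at least $1-1/d$,

$$\lambda_{\min}(G(x))\le-(2-\epsilon/2)\sqrt d+2\qquad\text{for all }x\in\mathcal K.$$

On both events, for large $d$,

$$f(x_n)\le f(x_t)\le\lambda_{\min}(G(x_t))+1\le-(2-\epsilon)\sqrt d .$$

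If $D\ge n$, the first $n$ steps on $[-D,D]^d$ coincide with those on $\mathbb R^d$. ∎

*Proof of Proposition 1.* Call a data set of at most $n$ points *sparse* if its points are pairwise at least $\sqrt d$ apart and its values lie in $[-\sqrt d,\sqrt d]$.

For sparse data, the off-diagonal entries in each row of the kernel matrix sum to at most $ne^{-d/2}\le1/2$. The posterior mean is therefore a combination of kernels with coefficients of size at most $2\sqrt d$. Every point is at distance less than $\sqrt d/2$ from at most one data point, so everywhere

$$|\mu_t|\le2\sqrt d\,(1+ne^{-d/8})\le4\sqrt d.$$

Let $\mathcal B$ be the union of the balls of radius $\sqrt d$ around the data. Outside $\mathcal B$, we have $|\mu_t|\le2\sqrt d\,ne^{-d/2}\le1$.

The centered posterior has smaller variances and increments than the prior. Given sparse data, Dudley's bound and Borell–TIS on each ball give

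$$\inf_{\mathcal B}\tilde f_t\ge-C'\sqrt{d\log d}$$

outside probability $ne^{-d}$, for an absolute constant $C'$.

Marginally, $\tilde f_t$ is a prior draw. Sudakov's bound on the integer lattice, together with Borell–TIS, gives

$$\min_{[-D,D]^d}\tilde f_t\le-c\sqrt{d\log D}+\sqrt{2d}$$

outside probability $e^{-d}$. For $D\ge d^C$ with $C$ large, these two bounds force $z_t\notin\mathcal B$.

Given sparse data and $z_t\notin\mathcal B$, the value $f(z_t)$ is Gaussian with mean in $[-1,1]$ and variance at most one. The same holds for the first value $f(0)$. The probability that sparsity is ever lost is therefore at most

$$n\big((n+1)e^{-d}+2e^{-(\sqrt d-1)^2/2}\big)\le e^{-d/20}$$

for large $d$. Each of these Gaussian values falls below $-1-\sqrt{2\log(n/\delta)}$ with probability at most $\delta/n$. A union bound completes the proof. ∎
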